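# A classification of the additive existence criteria for pure equilibria of continuous games on boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure equilibria of games are usually obtained from convexity, from supermodularity, or from a potential. We ask whether other conditions could serve. Consider a class of $m$-player games with continuous costs, played on boxes of arbitrary finite dimension. Suppose that it contains the linear costs and is closed under sums and under increasing affine substitutions of single variables. We prove that all its games have pure equilibria if and only if the players can be arranged in a fixed hierarchy of groups, each satisfying one of the three classical conditions or a fourth condition of minimax type. This determines all the maximal classes. For three or more players treated alike, only the three classical conditions remain. Among the classes considered, equilibria exist on all products of compact sets precisely for hierarchies of weighted potential games.

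*Keywords:* System of equilibrium problems; Pure Nash equilibrium; Potential game; Supermodular game; Ekeland's principle

## 1. Introduction

Let $I=\{1,\dots,m\}$ and $D=\prod_{i\in I}D_i$, and write $x=(x^i,x_i)$ to single out the $i$th component of $x\in D$. Given $f_i:D\times D_i\to\mathbb R$, the associated system of equilibrium problems asks for $\bar x\in D$ with

$$f_i(\bar x,y_i)\ge 0,\qquad \forall i\in I,\ \forall y_i\in D_i. \tag{SEP}$$

We are concerned with the systems that come from a game with costs $u_i:D\to\mathbb R$, that is,

$$f_i(x,y_i)=u_i(x^i,y_i)-u_i(x).$$

Their solutions are the pure Nash equilibria, called simply equilibria below.

Bianchi, Kassay and Pini [1] used Ekeland's principle to solve (SEP) without convexity. For a single equilibrium problem, they stressed that their criterion and the one based on Brouwer's theorem are incomparable [1, Remark 3.1]. For systems, their hypothesis is

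$$f_i(z,x_i)\le f_i(z,y_i)+f_i(y,x_i).$$

Taking $y_i=z_i$ shows that it makes $f_i$ independent of the other players. Weaker conditions for nonconvex problems and systems were found later; see [2–4]. In game theory, three criteria that allow interaction are classical: convexity [5,6], supermodularity [11,14], and the existence of a potential [12].

These three criteria, like the hypothesis of [1], are preserved when two games are added, when linear costs are imposed, and when a variable is shifted, rescaled, frozen, or identified with another variable of the same player. We call a class of games with these properties *stable*. The comparison made in [1] then suggests a precise question. Which incomparable stable criteria exist, and how far can they dispense with convexity?

Converse theorems are known within particular models. The closest one we know is due to Gopalakrishnan, Marden and Wierman [7]. They showed that the cost-sharing rules that guarantee pure equilibria lead to potential games with weights and priorities. Harks and Klimm [9] characterized the cost functions that guarantee equilibria in weighted congestion games. For the graphs that do so in binary games of strategic substitutes, see Neary [13]. In each case the form of the game is prescribed in advance.

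Here we answer the question for all stable classes of continuous games on boxes. Section 2 describes four criteria and the hierarchies built from them. Section 3 contains the main result, Theorem 3.1: these hierarchies are exactly the maximal stable classes in which every game has an equilibrium. Section 4 gives the corresponding classifications on compact convex sets, compact lattices and arbitrary compact sets. Section 5 treats noncompact sets. All spaces are Euclidean, and systems that do not come from games are not considered.

## 2. Four existence criteria for games

Let $V$ be a finite set of *variables*, each $a\in V$ having an *owner* $o(a)\in I$. A *box* is a product $D\subset\mathbb R^V$ of nondegenerate compact intervals. The strategy set $D_i$ is the product of the intervals of the variables owned by $i$. A player who owns no variable has a single strategy. A *game* is a family $u=(u_i)_{i\in I}$ of continuous functions on a box. The number $m$ is fixed, while $V$ and $D$ may vary.

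A *substitution* is a map $A:D'\to D$ between boxes, each coordinate of which is either constant or of the form

$$x_a=\alpha x'_b+\beta,\qquad \alpha>0,\quad o(b)=o(a).$$

**Definition 2.1.** A class $\mathcal C$ of games is *stable* if:

(i) it contains every game in which each $u_i$ is a linear function of $x_i$ alone;

(ii) $u+u'\in\mathcal C$ whenever $u,u'\in\mathcal C$ are defined on the same box;

(iii) $u\circ A\in\mathcal C$ whenever $u\in\mathcal C$ and $A$ is a substitution into the box of $u$.

The class is *solvable* if each of its games has an equilibrium.

Let $B\subseteq I$. The following conditions concern the game played by $B$, and are required for every fixed choice of the other players' strategies.

**(C)** *Convexity.* For $i\in B$, the cost $u_i$ is convex in $x_i$.

**(S)** *Supermodularity, with signs $\sigma_i=\pm1$.* If $a\ne b$ are variables owned by $i,j\in B$ respectively, possibly with $i=j$, then
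$$\sigma_i\sigma_j\,\Delta_a\Delta_b u_i\le0.$$
Here $\Delta_a$ denotes any difference with positive step in the variable $a$.

**(P)** *Potential, with weights $\lambda_i>0$.* There is a function $g$ such that

$$\lambda_i f_i(x,y_i)=g(x^i,y_i)-g(x),\qquad i\in B. \tag{2.1}$$

**(M)** *Minimax.* The set $B$ is divided into nonempty sets $B^0,B^+,B^-$, whose joint strategies are denoted by $x_0,x_+,x_-$. Relation (2.1) holds with weights that are positive on $B^0\cup B^+$ and negative on $B^-$. The function $g$ is convex in each $x_j$ with $j\in B^+$, is jointly concave in $x_-$, and has the form

$$g=g_1(x_0,x_+)+g_2(x_+,x_-). \tag{2.2}$$

Up to a constant, the function $g$ in (2.1) is a sum of $|B|$ terms $\lambda_if_i$, obtained by changing one player's strategy at a time. Hence it is continuous. The same observation shows that, for fixed data, all four conditions are preserved under uniform limits.

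**Definition 2.2.** A *type* $\tau$ is an ordered partition of $I$ into blocks, each labelled by one of (C), (S), (P), (M), together with its signs, weights or subdivision. To avoid redundancy, one-player blocks are labelled (P), and no two consecutive blocks are labelled (C).

The class $\mathcal G(\tau)$ consists of the games in which every block satisfies its condition, and each $f_i$ is independent of the players in the blocks after that of $i$.

A nonempty set $K_i$ of strategies is *$\tau$-admissible* if it is convex when $i$ lies in a (C) block or in a set $B^\pm$, and is a sublattice when $i$ lies in an (S) block. Nothing is required for the other players. Boxes are always admissible.

We use two known results.

**Proposition 2.1** (see [5,6] and [11,14]). *Continuous costs on a product of nonempty compact Euclidean sets $K_i$ admit an equilibrium in each of the following cases:*

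(a) *every $K_i$ is convex, and $u_i$ is convex in $x_i$;*

(b) *every $K_i$ is a sublattice, and $-u_i$ is supermodular in $x_i$ and has increasing differences in $(x_i,x^i)$.*

**Theorem 2.1.** *The class $\mathcal G(\tau)$ is stable. Each of its games has an equilibrium on every product of compact $\tau$-admissible sets $K_i\subseteq D_i$.*

**Proof.** Each condition holds for linear costs and is preserved by sums and substitutions. For (S), note that a mixed difference after substitution is a sum of mixed differences of the original cost.

For existence, solve the blocks in order. The choices of later blocks do not affect the inequalities already obtained. It therefore suffices to treat one block.

Case (C) is Proposition 2.1(a). Case (S) is Proposition 2.1(b), after reversing all the variables of the players with $\sigma_i=-1$. In case (P), minimize $g$.

In case (M), we need a point at which each player in $B^0\cup B^+$ minimizes $g$ in his own strategy and each player in $B^-$ maximizes it. We may suppose that $g$ is strictly concave in $x_-$: subtract $\varepsilon\|x_-\|^2$, and afterwards take a cluster point as $\varepsilon\to0$.

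By (2.2), the unique maximizer of $g(x_0,x_+,\cdot)$ is a continuous function $z(x_+)$ of $x_+$ alone. Let $\xi=(\bar x_0,\bar x_+)$ minimize

$$G(x_0,x_+)=g(x_0,x_+,z(x_+)).$$

At $(\xi,z(\bar x_+))$, the players in $B^0$ and $B^-$ are optimal.

Let $\xi'$ differ from $\xi$ only in the strategy of a player $j\in B^+$. For $0<t\le1$, put $\xi_t=(1-t)\xi+t\xi'$, and let $z_t$ be the corresponding maximizer. Then

$$G(\xi)\le g(\xi_t,z_t)\le(1-t)g(\xi,z_t)+tg(\xi',z_t)\le(1-t)G(\xi)+tg(\xi',z_t).$$

Thus $g(\xi',z_t)\ge G(\xi)$. Letting $t\to0$ shows that $j$ is optimal too. □

**Remark 2.1.** The argument for (M) uses a classical perturbation proof of the minimax theorem and the idea of team-maxmin equilibria of von Stengel and Koller [15]. Here the minimizing team may contain nonconvex players, provided that they do not interact directly with the opposing team.

An example on $[-1,1]^3$ is

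$$u_1=-x_1^2-x_1x_2,\qquad u_2=x_2(x_3-x_1),\qquad u_3=-x_2x_3,$$

with weights $(1,1,-1)$. It satisfies none of (C), (S), (P), and cannot be split into a hierarchy. The restriction (2.2) matters: the costs $u_1=-x_1^2+x_1x_3$ and $u_3=x_3^2/2-x_1x_3$ admit no equilibrium.

## 3. Classification of the stable criteria

**Theorem 3.1.** *A stable class of games is solvable if and only if it is contained in $\mathcal G(\tau)$ for some type $\tau$. The classes $\mathcal G(\tau)$ are exactly the maximal stable solvable classes.*

In particular, the hierarchy, the signs and the weights are the same for all games in the class. We first reduce the problem to matrices. We then show that a nonconvex player cannot receive negative feedback from the others, and apply this fact to chains of interactions.

Fix a stable solvable class $\mathcal C$. Adjoin all games whose functions $(f_i)$ are uniform limits of positive multiples of those of games in $\mathcal C$. The enlarged class is stable, by rational approximation of the multipliers. It is solvable by compactness. We may therefore assume that $\mathcal C$ is closed under positive multiples, under uniform limits, and under adding to $u_i$ a continuous function of $x^i$.

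Let $J$ be a matrix indexed by variables, with $J_{ab}=J_{ba}$ whenever $o(a)=o(b)$. It defines the quadratic game

$$q_i^J(x)=\frac12\sum_{o(a)=o(b)=i}J_{ab}x_ax_b+\sum_{o(a)=i\ne o(b)}J_{ab}x_ax_b.$$

Let $\mathcal J$ be the family of matrices $J$ such that $q^J\in\mathcal C$ on every box. It is closed under sums, nonnegative multiples, passage to principal submatrices, adjunction of zero rows and columns, and renaming of variables without change of owner.

For a smooth game, define its *Jacobian* by $J_{ab}(x)=\partial_a\partial_bu_{o(a)}(x)$.

**Lemma 3.1.** *Every game in $\mathcal C$ is a uniform limit of smooth games whose Jacobians at all interior points belong to $\mathcal J$.*

**Proof.** Let $\rho$ be a smooth probability density with compact support in the interior of $D$. For $0<\eta<1$, put

$$v(x)=\int u((1-\eta)x+\eta z)\rho(z)\,dz.$$

This game is smooth and tends uniformly to $u$ as $\eta\to0$. Approximation by Riemann sums shows that $v\in\mathcal C$.

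If $c$ is an interior point, then on any given box the costs

$$h^{-2}\bigl[v_i(c+hx)-v_i(c^i+hx^i,c_i)-h\langle\nabla_iv_i(c),x_i\rangle\bigr]$$

define a game in $\mathcal C$ for small $h>0$. They converge uniformly to $q_i^J$, where $J$ is the Jacobian of $v$ at $c$. □

Let $N$ be the set of players $i$ for which some $J\in\mathcal J$ fails to be positive semidefinite on the variables of $i$. Define $\mathcal J^+$ as the family of matrices $J+R$, where $J\in\mathcal J$ and $R$ is diagonal, with

$$R_{aa}\ge0\quad\text{whenever }o(a)\notin N.$$

Thus the diagonal entries belonging to players in $N$ are arbitrary, and the other diagonal entries are nonnegative. The family $\mathcal J^+$ has the closure properties listed for $\mathcal J$.

**Lemma 3.2.** *Let $J\in\mathcal J^+$ have a variable, labelled $0$, owned by a player in $N$. Suppose that $J_{aa}>0$ for all $a\ne0$, and choose numbers $M_a>0$ for these variables. Then there is a point $x$ with*

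$$x_0=\pm1,\qquad x_0\sum_{b\ne0}J_{0b}x_b\le0, \tag{3.1}$$

*and, for every $a\ne0$,*

$$|x_a|\le M_a,\qquad (Jx)_a(t-x_a)\ge0\quad\forall t\in[-M_a,M_a]. \tag{3.2}$$

**Proof.** We first show that a player $i\in N$ can be given an additional cost $-ct^2$ on any of his variables $t$, for any $c>0$. This may require auxiliary variables of his own, over which he minimizes.

Take a matrix $Q\in\mathcal J$ on variables of $i$ that is not positive semidefinite, of the smallest possible size. If this size is one, the assertion is immediate.

Otherwise the $1\times1$ matrix $(1)$, with owner $i$, belongs to $\mathcal J$. Indeed, either $Q$ has a nonzero diagonal entry, or identifying two of its variables produces one. By minimality that entry is positive.

We can therefore add a small positive multiple of the identity to $Q$. Its proper principal submatrices become positive definite, while $Q$ still has a negative eigenvalue. Consequently,

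$$\min_z\tfrac12(t,z)^{\mathsf T}Q(t,z)=-c_0t^2$$

for some $c_0>0$. For bounded $t$, the minimum may be taken over a sufficiently large box. A multiple of this game gives the required cost. At an equilibrium, $i$ minimizes jointly in $(t,z)$, so $t$ minimizes the reduced cost.

Now choose $J'\in\mathcal J$ from which $J$ is obtained by an allowed diagonal change, and put

$$s_a(x)=-\sum_{b\ne a}J_{ab}x_b.$$

Call $a\ne0$ *regular* if $o(a)\notin N$ and $J'_{aa}>0$. By adding multiples of the $1\times1$ principal submatrices, we may assume that $J'_{aa}=J_{aa}$ for regular $a$. For every other $a\ne0$, either $o(a)\in N$ or $J'_{aa}=0$.

Let $x_0$ range over $[-1,1]$, and each regular $x_a$ over $[-M_a,M_a]$. Replace each nonregular $a\ne0$ by $n$ variables $x_{a,1},\dots,x_{a,n}\in[-M_a,M_a]$ with the same owner, and write $x_a$ for their mean.

Average $q^{J'}$ over all ways of selecting one copy of each replaced variable. The resulting game belongs to $\mathcal C$. Its mixed terms are those of $q^{J'}$ evaluated at the means, while each square $x_a^2$ of a replaced variable becomes $n^{-1}\sum_kx_{a,k}^2$.

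Add to the owners' costs the linear terms

$$\frac1n\theta_{a,k}x_{a,k},\qquad \theta_{a,k}=J_{aa}M_a\Bigl(\frac{2k}n-1\Bigr).$$

Finally, use the first part of the proof to make the reduced cost strictly concave in $x_0$ and in each copy owned by a player in $N$. This game is in $\mathcal C$, so it has an equilibrium.

Optimality in $x_0$ gives (3.1). Optimality in a regular variable gives (3.2). As a function of a copy $t=x_{a,k}$, the reduced cost is, up to a constant,

$$-ct^2-\frac1n\bigl(s_a(x)-\theta_{a,k}\bigr)t,\qquad c\ge0.$$

Hence that copy equals $M_a$ if $s_a(x)>\theta_{a,k}$, and equals $-M_a$ if $s_a(x)<\theta_{a,k}$. The mean $x_a$ therefore differs by $O(1/n)$ from the projection of $s_a(x)/J_{aa}$ onto $[-M_a,M_a]$. Equality with this projection is equivalent to (3.2). Any cluster point of the vectors $x$, as $n\to\infty$, has the required properties. □

Call a square matrix $T$ *definite* if $\Lambda T$ has positive definite symmetric part for some positive diagonal matrix $\Lambda$. Such a matrix is invertible and has a positive diagonal. The empty matrix is regarded as definite.

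For a matrix $J$ on variables $\{0,1\}\cup W$ with $J_{WW}$ definite, write

$$S_{ab}=J_{ab}-J_{aW}J_{WW}^{-1}J_{Wb},\qquad a,b\in\{0,1\},$$

for its Schur complement. The next lemma is the only restriction on $\mathcal J$ that we shall need.

**Lemma 3.3.** *Let $J\in\mathcal J^+$ be as above, with $o(0)\in N$ and $S_{01}S_{10}<0$. Then*

$$W\ne\emptyset,\qquad o(1)\notin N,\qquad S_{11}>0.$$

**Proof.** We first show, with no assumption on the sign of $S_{01}S_{10}$, that

$$J_{11}>0,\ S_{11}>0\quad\Longrightarrow\quad S_{01}S_{10}\ge(S_{00}-J_{00})S_{11}. \tag{3.3}$$

Choose $M_1>|S_{10}|/S_{11}$. Then choose the $M_a$, $a\in W$, so large that

$$z=-J_{WW}^{-1}(J_{W0}x_0+J_{W1}x_1)$$

lies in the corresponding box whenever $|x_0|\le1$ and $|x_1|\le M_1$. Take $x$ from Lemma 3.2.

Use $t=z_a$ in (3.2) for $a\in W$, multiply by the diagonal entries of $\Lambda$, and add. This gives

$$(x_W-z)^{\mathsf T}\Lambda J_{WW}(x_W-z)\le0,$$

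so $x_W=z$. Consequently $(Jx)_1=S_{10}x_0+S_{11}x_1$, and (3.2) forces $x_1=-S_{10}x_0/S_{11}$. Now (3.1) reads

$$S_{00}-J_{00}-\frac{S_{01}S_{10}}{S_{11}}\le0,$$

which proves (3.3).

Suppose that $S_{01}S_{10}<0$. Changing $J_{11}$ shifts $S_{11}$ by the same amount and leaves the other entries of $S$ unchanged. If $W=\emptyset$, then $S_{00}=J_{00}$, and making $J_{11}$ large contradicts (3.3).

It remains to exclude two cases. In both we have $J_{11}\ge S_{11}$:

- If $o(1)\notin N$ and $S_{11}\le0$, this follows from $J_{11}\ge0$.
- If $o(1)\in N$, delete variable $0$ and adjoin an isolated variable with diagonal entry $1$. Apply (3.3) with the old variable $1$ in the role of $0$, and the isolated variable in the role of $1$.

In either case we may replace $J_{11}$ by $J_{11}-S_{11}+\varepsilon>0$ without leaving $\mathcal J^+$. Then (3.3) gives

$$S_{01}S_{10}\ge(S_{00}-J_{00})\varepsilon.$$

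Letting $\varepsilon\to0$ gives a contradiction. □

For players $i,j$, possibly equal, put

$$E_{ij}=\bigl\{(-J_{ab},-J_{ba}):\ J\in\mathcal J,\ a\ne b,\ o(a)=i,\ o(b)=j\bigr\}.$$

A *walk* from $i$ to $j$ consists of players $i=j_0,j_1,\dots,j_r=j$, with $r\ge1$, and pairs $(p_l,q_l)\in E_{j_{l-1}j_l}$. Its *weight* is $(\prod_lp_l,\prod_lq_l)$.

**Lemma 3.4.** *Let $(p,q)$ be a finite positive combination of weights of walks from $i$ to $j$. There is $J\in\mathcal J^+$ on variables $\{0,1\}\cup W$ such that $o(0)=i$, $o(1)=j$, the matrix $J_{WW}$ is definite, and*

$$S_{01}=-p,\qquad S_{10}=-q.$$

**Proof.** For one walk, take distinct variables $a_0,\dots,a_r$ owned by $j_0,\dots,j_r$. On each consecutive pair, place a $2\times2$ matrix of $\mathcal J$ with off-diagonal entries $-p_l,-q_l$, and add these matrices. Increase the interior diagonal entries until the interior tridiagonal matrix $T$ has positive definite symmetric part. In particular, $\det T>0$.

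By Cramer's rule, the off-diagonal entries of the Schur complement on $\{a_0,a_r\}$ are

$$-\frac{p_1\cdots p_r}{\det T},\qquad-\frac{q_1\cdots q_r}{\det T},$$

where $\det T=1$ if $r=1$. Multiplication of the whole matrix by $\det T$ settles this case.

For a combination, add positive multiples of these matrices, using the same two end variables and disjoint sets of interior variables. The Schur complements then add. □

**Proof of Theorem 3.1.** Sufficiency follows from Theorem 2.1. We prove necessity in Steps 1–5 and maximality in Step 6.

*Step 1: the hierarchy.* Write $i\to j$ if $E_{ij}$ contains a pair with nonzero first coordinate. Partition $I$ into the strongly connected components of this directed graph. Order them so that every arrow ends in the same component or in an earlier one.

On a component disjoint from $N$, each player's diagonal block is positive semidefinite in every $J\in\mathcal J$. Consider now a component $B$ containing a player $i_*\in N$.

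*Step 2: an alternative.* Let $\Gamma\subseteq\mathbb R^2$ be the convex cone generated by the weights of the walks in $B$ from $i_*$ to itself. Reversal of walks shows that $\Gamma$ is invariant under exchange of coordinates. Concatenation shows that it is closed under coordinatewise multiplication. Lemmas 3.3 and 3.4 give

$$pq\ge0,\qquad\forall(p,q)\in\Gamma. \tag{3.4}$$

We claim that $\Gamma$ lies in the diagonal $\{p=q\}$ or in $\mathbb R_+^2$.

Suppose that $(p,q)\in\Gamma$ and $p\ne q$. By (3.4), $p^2\ne q^2$. Since $(p^2,q^2)$ and $(q^2,p^2)$ belong to $\Gamma$, the point $(1,1)$ is interior to $\Gamma$.

If some $(p',q')\in\Gamma$ had a negative coordinate, both its coordinates would be nonpositive. Choose $(c,d)\in\Gamma$ with positive coordinates and not proportional to $(p',q')$. For $t$ strictly between $-p'/c$ and $-q'/d$, the point $(p',q')+t(c,d)\in\Gamma$ would violate (3.4). This proves the claim.

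The next step applies two familiar arguments to these cases: Harary's criterion for balanced signed graphs [8], and Kolmogorov's cycle criterion (see [10]).

*Step 3: signs or weights.* Call a walk *active* if the first coordinate of its weight is nonzero. Any two distinct players of $B$ are joined by active walks in both directions.

Suppose first that $\Gamma$ does not lie in the diagonal, so that $\Gamma\subseteq\mathbb R^2_+$. Put $\sigma_{i_*}=1$. For other $j\in B$, put $\sigma_j=\operatorname{sign}p$, where $(p,q)$ is the weight of an active walk from $i_*$ to $j$. Appending a fixed active return walk shows that this sign does not depend on the choice. Extending a walk by one step gives

$$\sigma_{o(a)}\sigma_{o(b)}J_{ab}\le0 \tag{3.5}$$

for all $J\in\mathcal J$ and all distinct variables $a,b$ owned in $B$.

Suppose instead that $\Gamma$ lies in the diagonal. Every pair $(p,q)\in E_{ij}$ with $i,j\in B$ and $p\ne0$ occurs in an active closed walk through $i_*$. Hence $q\ne0$. By reversal, the two coordinates of any such pair vanish together.

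Put $\lambda_{i_*}=1$. For other $j\in B$, put $\lambda_j=p/q$, where $(p,q)$ is the weight of an active walk from $i_*$ to $j$. A fixed return walk again shows independence of the choice. Extending a walk by one step gives

$$\lambda_{o(a)}J_{ab}=\lambda_{o(b)}J_{ba} \tag{3.6}$$

for all $J\in\mathcal J$ and all variables owned in $B$.

*Step 4: negative weights.* In the second case of Step 3, let $B^-=\{j\in B:\lambda_j<0\}$. For $J\in\mathcal J$, let $H$ be the symmetric matrix $H_{ab}=\lambda_{o(a)}J_{ab}$ on the variables owned in $B$. We prove three facts.

(a) *The sets $B^-$ and $N$ are disjoint.* An active walk from $i_*$ to $j\in B^-$ has weight $(p,q)$ with $pq<0$. Lemmas 3.3 and 3.4 imply $j\notin N$.

(b) *The entries of $H$ between $B\cap N$ and $B^-$ vanish.* Otherwise (3.6) would give a $2\times2$ principal submatrix of $J$ with off-diagonal entries of opposite signs, and with one owner in $N$. This contradicts the conclusion $W\ne\emptyset$ of Lemma 3.3.

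(c) *The matrix $H$ is negative semidefinite on the variables owned in $B^-$.* Suppose not. Pass to a smallest principal submatrix on these variables for which $-H$ is not positive semidefinite. Add a small positive diagonal matrix to the corresponding submatrix of $J$. We obtain $J'\in\mathcal J^+$ such that the symmetric matrix $(|\lambda_{o(a)}|J'_{ab})$ has a negative eigenvalue, while its proper principal submatrices are positive definite.

Label one variable $1$, and call the set of remaining variables $W'$. Then $J'_{W'W'}$ is definite, and

$$J'_{11}-J'_{1W'}(J'_{W'W'})^{-1}J'_{W'1}<0.$$

Apply Lemma 3.4 to an active walk from $i_*$ to $o(1)$, using new variables except for $1$. Add a large multiple of $J'$ to the resulting matrix. The interior block is a direct sum of definite matrices. The Schur complement satisfies $S_{01}S_{10}<0$ and $S_{11}<0$, contrary to Lemma 3.3.

Put $B^0=B\cap N$ and $B^+=B\setminus(B^0\cup B^-)$. If $B^-\ne\emptyset$, then (b) and strong connectivity imply $B^+\ne\emptyset$.

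*Step 5: return to games.* Let $u$ be smooth, with all its interior Jacobians in $\mathcal J$. By Step 1, $\nabla_iu_i$, and hence $f_i$, is independent of the later components. A component disjoint from $N$ satisfies (C). A component with (3.5) satisfies (S).

For any other component $B$, freeze the players outside $B$. By (3.6), the differential form

$$\sum_{o(a)\in B}\lambda_{o(a)}\,\partial_au_{o(a)}\,dx_a$$

is closed. It therefore has a primitive $g$ on the box. This function satisfies (2.1) and has Hessian $H$.

If $B^-=\emptyset$, condition (P) holds. Otherwise (b) gives (2.2), and (c) gives concavity in $x_-$. Since $B^+$ is disjoint from $N$, the function $g$ is convex in each $x_j$ with $j\in B^+$. Thus (M) holds.

All these data depend only on $\mathcal J$. By Lemma 3.1, the conditions pass to every game in $\mathcal C$. Relabel the one-player components as (P), and merge consecutive (C) components. We obtain a type $\tau$ with $\mathcal C\subseteq\mathcal G(\tau)$.

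*Step 6: maximality.* By what has been proved, it suffices to show that $\mathcal G(\tau)\subseteq\mathcal G(\tau')$ implies equality.

For variables $a,b$ of distinct players $i,j$, consider the game with $u_i=-px_ax_b$, $u_j=-qx_ax_b$, and all other costs zero. The pairs $(p,q)$ allowed by a type are as follows.

| Position of $i,j$ | Allowed pairs |
|---|---|
| $i$ in a later block than $j$ | $\mathbb R\times\{0\}$ |
| Same (C) block | $\mathbb R^2$ |
| Same (S) block | $\sigma_i\sigma_j\mathbb R_+^2$ |
| Same (P) block | The line $\lambda_ip=\lambda_jq$ |
| Same (M) block, both in $B^0$ or at least one in $B^+$ | The line $\lambda_ip=\lambda_jq$ |
| Any other pair in an (M) block | $\{0\}$ |

For two variables $a,a'$ of one player, the private cost $x_ax_{a'}-x_a^2$ is allowed exactly in (P) blocks and in the sets $B^0$. The private cost $-x_a^2$ is allowed exactly there and in (S) blocks.

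Each block is connected by pairs with $pq\ne0$. The table therefore shows that each block of $\tau$ lies in a block of $\tau'$, and that the order is preserved.

Suppose that two blocks of $\tau$ lie in one block of $\tau'$. Then two consecutive blocks do. The larger block must allow $(\pm1,0)$, so it is labelled (C). It forbids $-x_a^2$, so both smaller blocks are labelled (C) too. This is excluded by Definition 2.2. The ordered partitions therefore coincide.

Consider a block with at least two players. If its label in $\tau$ is (C), the table forces the same label in $\tau'$. If it is (S), the table and the cost $-x_a^2$ force (S), with the same products $\sigma_i\sigma_j$.

If the label is (P) or (M), the cost $x_ax_{a'}-x_a^2$ forces (P) or (M) in $\tau'$, and singles out a player whose weight is positive in both types. By the table, the weights agree up to a positive factor. Thus the labels and the sets $B^-$ agree. In case (M), the private costs show that $B^0$ can only grow, while the interactions with $B^-$ show that $B^+$ can only grow. Both sets are therefore unchanged, and $\mathcal G(\tau)=\mathcal G(\tau')$. □

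When no player has a special role, the classification takes a simpler form.

**Corollary 3.1.** *Let $m\ge3$, and let $\mathcal C$ be a stable class invariant under permutations of the players. Then $\mathcal C$ is solvable if and only if at least one of the following holds, with $B=I$:*

(i) *all its games satisfy* (C);

(ii) *all its games satisfy* (S) *with every $\sigma_i=1$;*

(iii) *all its games satisfy* (P) *with every $\lambda_i=1$.*

**Proof.** Only necessity needs proof. By symmetry, $N=\emptyset$ or $N=I$. The first case gives (i), so suppose that $N=I$.

The sets $E_{ij}$, $i\ne j$, all equal one set $E$, which is invariant under exchange of coordinates. If $E=\{0\}$, each $f_i$ is independent of the other players, and (iii) holds. Otherwise $I$ is a single component.

In case (3.5), all products $\sigma_i\sigma_j$ with $i\ne j$ agree. Since $m\ge3$, they equal $1$, which gives (ii). In case (3.6), the weights are positive by Step 4(a). A nonzero $(p,q)\in E$ satisfies both $\lambda_ip=\lambda_jq$ and $\lambda_iq=\lambda_jp$. Hence $\lambda_i=\lambda_j$, which gives (iii). □

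**Remark 3.1.** For $m\ge2$, condition (i) of Definition 2.1 cannot be omitted. The games in which each cost is nondecreasing in its owner's variables form a solvable class satisfying (ii) and (iii). This class lies in no $\mathcal G(\tau)$, because adding linear costs to its members produces every smooth game.

Closure under sums also limits the scope of the theorem. Ordinal conditions, such as quasiconvexity or the existence of an ordinal potential, are not preserved by sums. Theorem 3.1 applies to their stable subclasses.

## 4. Equilibria on general compact sets

The existence theorem for systems in [1, Proposition 3.3] allows arbitrary compact strategy sets. We can now determine which stable classes have this property, and which have two intermediate ones.

**Theorem 4.1.** *Let $\mathcal C$ be a stable class. Consider the restrictions of its games to products of nonempty compact sets $K_i\subseteq D_i$.*

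(a) *Equilibria exist for all convex $K_i$ if and only if $\mathcal C\subseteq\mathcal G(\tau)$ for a type using only* (C), (P) *and* (M).

(b) *Equilibria exist for all sublattices $K_i$ if and only if $\mathcal C\subseteq\mathcal G(\tau)$ for a type using only* (S) *and* (P).

(c) *Equilibria exist for arbitrary $K_i$ if and only if $\mathcal C\subseteq\mathcal G(\tau)$ for a type using only* (P).

**Proof.** Sufficiency follows from Theorem 2.1. For necessity, let $\mathcal C'$ consist of the games

$$x\longmapsto u(\varphi_1(x_1),\dots,\varphi_m(x_m)),\qquad u\in\mathcal C,$$

where $\varphi_i$ maps a box into $D_i$. In case (a), the maps $\varphi_i$ are affine. In case (b), each of their coordinates is constant or a continuous nondecreasing function of one variable. In case (c), they are arbitrary continuous maps.

The class $\mathcal C'$ contains $\mathcal C$ and is closed under substitutions. To add two of its members, first add the underlying games on disjoint sets of variables, and then use the maps $(\varphi_i,\varphi_i')$. Hence $\mathcal C'$ is stable.

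The image of $\varphi_i$ is a compact set of the kind under consideration. An equilibrium on the images lifts to an equilibrium of the composed game. Thus $\mathcal C'$ is solvable, and Theorem 3.1 applies to it.

In case (a), a single variable can be reversed. Consequently $E_{ij}=-E_{ij}$ and $\Gamma=-\Gamma$. The alternative in Step 2 then puts $\Gamma$ in the diagonal, so the construction produces no (S) block.

In case (b), every player can be given the private cost $-x_a^2$, which is a difference of nondecreasing functions on an interval. This excludes (C) and (M).

In case (c), every player can be given the private cost $x_ax_{a'}-x_a^2$. This excludes (S) as well. □

## 5. Equilibria on noncompact sets

Following [1], call $\bar x\in K=\prod_iK_i$ a *strict $\varepsilon$-equilibrium* if

$$f_i(\bar x,y_i)+\varepsilon\|y_i-\bar x_i\|>0,\qquad\forall i\in I,\ \forall y_i\in K_i\setminus\{\bar x_i\}. \tag{5.1}$$

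This is the second conclusion of the Ekeland principle for systems in [1, Theorem 2.2]. We also use the coercivity condition of that paper:

$$\exists r>0:\quad x\in K,\ \|x_i\|>r\ \Longrightarrow\ \exists y_i\in K_i,\ \|y_i\|<\|x_i\|,\ f_i(x,y_i)\le0. \tag{5.2}$$

By Theorem 3.1, the next result applies to every stable solvable class.

**Theorem 5.1.** *Let $u_i:\mathbb R^V\to\mathbb R$ be continuous costs whose restrictions to all boxes belong to $\mathcal G(\tau)$. Let the sets $K_i$ be closed and $\tau$-admissible.*

(a) *If the costs are bounded on $K$, a strict $\varepsilon$-equilibrium exists for every $\varepsilon>0$.*

(b) *If* (5.2) *holds, an equilibrium exists.*

**Proof.** A nonempty intersection of $K_i$ with a box is compact and $\tau$-admissible.

(a) Choose $\delta>0$ so small that each function $x_i\mapsto\delta\|x_i\|_1$ has Lipschitz constant less than $\varepsilon$. Adding a convex function of a single variable to its owner's cost preserves all four conditions. Hence the game

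$$v_i(x)=u_i(x)+\delta\|x_i\|_1$$

belongs to $\mathcal G(\tau)$ on every box.

Fix $c\in K$. Since the $u_i$ are bounded on $K$, there is a box $D$ containing $c$ such that

$$v_i(x^i,y_i)>v_i(x^i,c_i),\qquad\forall x\in K,\ \forall y_i\in K_i\setminus D_i.$$

Theorem 2.1 gives an equilibrium $\bar x$ of $v$ on $K\cap D$. By the last inequality, it is an equilibrium of $v$ on $K$. The choice of $\delta$ yields (5.1).

(b) We use the minimal-norm argument of [1, Theorem 4.2]. Take a box $D$ that meets $K$ and such that each $D_i$ contains the closed ball of radius $r$ about the origin. Let $\bar x$ be an equilibrium on $K\cap D$.

Given $y_i\in K_i$, choose a point $z_i$ of least norm in the nonempty closed set

$$\{z\in K_i:\ u_i(\bar x^i,z)\le u_i(\bar x^i,y_i)\}.$$

Condition (5.2) forces $\|z_i\|\le r$. Therefore

$$u_i(\bar x)\le u_i(\bar x^i,z_i)\le u_i(\bar x^i,y_i).\qquad\square$$

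**Remark 5.1.** On a compact set, cluster points of $\varepsilon$-equilibria as $\varepsilon\to0$ are equilibria, and every equilibrium satisfies (5.1). Theorem 4.1(c) thus marks the exact reach of the approach of [1] among stable classes of games. Conclusion (5.1) holds for all $\varepsilon>0$, on all products of nonempty closed subsets of the strategy boxes, if and only if the class lies in one hierarchy of weighted potential games.
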